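\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newenvironment{proofsketch}{\noindent\textbf{Proof sketch.}\ }{\par\medskip}

\title{A Single Limit Explains the Phases of Best-of-N Sampling\\
for Verifiable Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best-of-N sampling solves a verifiable problem when the best correct response
outscores the best incorrect one. Yano, Ishibashi and Oyamada classified its
limiting accuracy into three phases by working through nine cases of an
extreme value approximation. We give a simpler proof. Measuring the gap between
the two maxima in units of the sum of their scales turns the nine cases into
one limit, which applies directly to the true maxima. We then obtain their
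Gumbel, Fr\'echet and Weibull scaling laws from one quadratic inequality, which
also gives the exact Gaussian rate. Finally, an exchangeability argument shows
that their stability hypothesis on the number of correct responses is
unnecessary.
\end{abstract}

\section{Introduction}

A large language model can often solve more problems if it is allowed several
attempts \citep{brown}. Best-of-N (BoN) sampling draws $n$ responses and keeps
the one that a reward model scores highest. When the reward model is imperfect,
additional samples may help slowly, or may even do harm \citep{gao}.

\citet{yano} explain this behavior through the upper tails of the rewards of
correct and incorrect responses. Their main result (Theorem~1) separates a
correct-dominant, an incorrect-dominant and a critical phase, and their
Theorems~2--4 give rates in the first phase. The proof of the classification
replaces both maxima by extreme value variables and tabulates nine limits.
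Returning to the true maxima takes an approximation lemma. Returning to the
accuracy of BoN takes another lemma, which has a stability hypothesis. Each rate
has its own dominated convergence argument.

The nine cases arise from the choice of unit. If the difference of the maxima is
divided by the scale of the incorrect side, a random term can diverge together
with the deterministic offset, and the two must be compared. We divide by the
\emph{sum} of the two scales. The random terms then carry weights $\lambda$ and
$1-\lambda$, which can neither diverge nor both vanish, so one passage to the
limit suffices.

This paper makes the following contributions, using no result of \citet{yano}.
\begin{itemize}
\item We prove the three-phase classification by a single limit, without an
approximation lemma (Theorem~\ref{thm:phases}).
\item We transfer it to the accuracy of BoN without a stability hypothesis
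(Lemma~\ref{lem:count}).
\item We derive all three scaling laws from one inequality, with an explicit
remainder (Theorem~\ref{thm:rates}), and reuse that inequality for the exact
Gaussian law (Theorem~\ref{thm:exact}).
\end{itemize}

\section{Best-of-N Sampling with Verifiable Answers}

\subsection{Setting}
We fix a problem and omit it from the notation. The $n$ responses are
independent and identically distributed. Each is correct with probability
$p\in(0,1)$, and we put $q=1-p$. The rewards of correct and incorrect responses
have continuous distribution functions $F_c$ and $F_w$, so ties have probability
zero.

Take two independent i.i.d.\ sequences with laws $F_c$ and $F_w$. Let $M_c(k)$
and $M_w(m)$ be the maxima of their first $k$ and $m$ terms, where an empty
maximum is $-\infty$. The accuracy given $k$ correct responses, and the overall
accuracy, are
\[
A_n(k)=\Pr\bigl(M_c(k)>M_w(n-k)\bigr),\qquad
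S_n=\E[A_n(K)],\quad K\sim\mathrm{Bin}(n,p).
\]
Write $k_n=\lfloor np\rfloor$, $m_n=n-k_n$ and $A_n=A_n(k_n)$. We take
$n\ge1/p$, so that $k_n,m_n\ge1$.

\subsection{Fixing the Number of Correct Responses}
A few extra samples rarely change a maximum, whatever the reward distribution.
This is enough to replace $K$ by $k_n$.

\begin{lemma}[Unconditional reduction to the typical count]\label{lem:count}
For all continuous $F_c$ and $F_w$,
\[
|S_n-A_n|\le\bigl(1+\sqrt{npq}\bigr)\Bigl(\frac1{k_n}+\frac1{m_n}\Bigr)
=O(n^{-1/2}).
\]
\end{lemma}
Appendix~\ref{app:count} contains the proof.

\section{Tail Competition}

\subsection{Extreme Value Normalization}
As in \citet{yano}, we assume that there are scales $a_c,a_w>0$ and centers
$b_c,b_w$, all depending on $n$, such that
\begin{equation}\label{eq:evt}
X_n:=\frac{M_c(k_n)-b_c}{a_c}\Rightarrow Z_c,\qquad
Y_n:=\frac{M_w(m_n)-b_w}{a_w}\Rightarrow Z_w .
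\end{equation}
Here $\Rightarrow$ denotes convergence in distribution, and $Z_c,Z_w$ are
independent Gumbel, Fr\'echet or Weibull variables, possibly of different types.
The classification uses only the continuity of their distribution functions.

The parameters of \citet{yano} and their extreme value approximation of $A_n$
are
\[
\alpha_n=\frac{a_c}{a_w},\qquad \beta_n=\frac{b_c-b_w}{a_w},\qquad
\tilde A_n=\Pr(\alpha_nZ_c-Z_w>-\beta_n).
\]
We work instead with
\[
\lambda_n=\frac{a_c}{a_c+a_w}=\frac{\alpha_n}{1+\alpha_n},\qquad
t_n=\frac{b_c-b_w}{a_c+a_w}=\frac{\beta_n}{1+\alpha_n},
\]
for which we have the exact identity
\begin{equation}\label{eq:key}
\frac{M_c(k_n)-M_w(m_n)}{a_c+a_w}=\lambda_nX_n-(1-\lambda_n)Y_n+t_n .
\end{equation}

\subsection{Classification of the Limits}

\begin{theorem}[The three phases]\label{thm:phases}
Assume \eqref{eq:evt}. Then $A_n-\tilde A_n\to0$. If
$(\lambda_n,t_n)\to(\lambda,t)\in[0,1]\times[-\infty,+\infty]$, then $A_n$,
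$\tilde A_n$ and $S_n$ all converge to
\begin{equation}\label{eq:limit}
L=\Pr\bigl(\lambda Z_c-(1-\lambda)Z_w>-t\bigr).
\end{equation}
In particular, the following statements hold.

\smallskip\noindent
\textbf{(i) Correct side dominant.} If $\alpha_n\to\alpha\in[0,\infty)$ and
$\beta_n\to+\infty$, or if $\alpha_n\to\infty$ and
$\beta_n/\alpha_n\to+\infty$, then $L=1$.

\smallskip\noindent
\textbf{(ii) Incorrect side dominant.} If $\alpha_n\to\alpha\in[0,\infty)$ and
$\beta_n\to-\infty$, or if $\alpha_n\to\infty$ and
$\beta_n/\alpha_n\to-\infty$, then $L=0$.

\smallskip\noindent
\textbf{(iii) Critical.} If $\alpha_n\to\alpha\in[0,\infty)$ and
$\beta_n\to\beta\in\mathbb R$, then $L=\Pr(\alpha Z_c-Z_w>-\beta)$, which is
$\Pr(Z_w<\beta)$ when $\alpha=0$. If $\alpha_n\to\infty$ and
$\beta_n/\alpha_n\to\tau\in\mathbb R$, then $L=\Pr(Z_c>-\tau)$.
\end{theorem}
The proof is in Appendix~\ref{app:phases}. The claim $A_n-\tilde A_n\to0$
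together with (i)--(iii) is Theorem~1 of \citet{yano}. Its nine cases are the
four corners, the four sides and the interior of the rectangle
$[0,1]\times[-\infty,+\infty]$.

The dominant phases need no assumption on $\alpha_n$. Indeed, if
$t_n\to+\infty$, then every subsequence has a further subsequence along which
$\lambda_n$ converges, and \eqref{eq:limit} equals $1$ for every $\lambda$. Thus
$t_n\to+\infty$ alone gives $S_n\to1$. Likewise, $t_n\to-\infty$ gives
$S_n\to0$.

\paragraph{Example: Gaussian rewards.}
Let $F_c=\mathcal N(\mu_c,\sigma_c^2)$ and $F_w=\mathcal N(\mu_w,\sigma_w^2)$.
The classical constants for the maximum of $m$ draws from
$\mathcal N(\mu,\sigma^2)$ satisfy $a\to0$ and
$b=\mu+\sigma\sqrt{2\log m}+o(1)$ \citep{resnick}. Hence $a_c+a_w\to0$ and
\[
b_c-b_w=(\sigma_c-\sigma_w)\sqrt{2\log n}+(\mu_c-\mu_w)+o(1).
\]
Unless the two laws coincide, $t_n\to\pm\infty$. The side with the larger
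variance wins, and the larger mean decides if the variances are equal. If the
laws coincide, then $S_n=p$ by symmetry.

\section{Scaling Law}

Let $E$ be a standard exponential variable. The standard Gumbel, Fr\'echet
(shape $\rho>0$) and Weibull (shape $\xi<0$) laws are those of
\begin{equation}\label{eq:exp}
-\log E,\qquad E^{-1/\rho},\qquad -E^{-\xi},
\end{equation}
respectively. In these variables the three competitions become the same event.
All the rates below then come from the inequality
\begin{equation}\label{eq:quad}
y-\tfrac12y^2\le1-e^{-y}\le y\qquad(y\ge0).
\end{equation}

\begin{theorem}[Scaling in all three domains of attraction]\label{thm:rates}
Let $Z_c$ and $Z_w$ belong to the same family, and define $\delta_n$ and
$\theta_n$ as follows, where $r^{\max}$ is a common upper endpoint of the
rewards.
\begin{center}\upshape
\begin{tabular}{lcccl}
\toprule
Family & Centers & $\delta_n$ & $\theta_n$ & Limit condition\\
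\midrule
Gumbel & arbitrary & $e^{-\beta_n}$ & $\alpha_n$
  & $\alpha_n\to\alpha<\infty$, $\beta_n\to\infty$\\
Fr\'echet & $b_c=b_w=0$ & $\alpha_n^{-\rho_w}$ & $\rho_w/\rho_c$
  & $\alpha_n\to\infty$\\
Weibull & $b_c=b_w=r^{\max}$ & $\alpha_n^{-1/\xi_w}$ & $\xi_c/\xi_w$
  & $\alpha_n\to0$\\
\bottomrule
\end{tabular}
\end{center}
Then, for every $n$,
\begin{equation}\label{eq:sandwich}
\Gamma(1+\theta_n)\delta_n-\tfrac12\Gamma(1+2\theta_n)\delta_n^2
\;\le\;1-\tilde A_n\;\le\;\Gamma(1+\theta_n)\delta_n .
\end{equation}
Under the limit condition,
$\tilde A_n=1-\Gamma(1+\theta)\delta_n+o(\delta_n)$ with $\theta=\lim\theta_n$.
\end{theorem}
The proof is in Appendix~\ref{app:rates}. The three rows are Theorems~2, 3
and~4 of \citet{yano}. The exponent written $-1/\xi$ in their Theorem~4 is
$-1/\xi_w$, as their proof shows.

These laws concern $\tilde A_n$, and \citet{yano} note that the true rate can be
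different. Inequality~\eqref{eq:quad} gives the true rate as well. For $u>0$,
put
\[
Q(u)=\inf\{s:1-F_c(s)\le u\},\qquad h(u)=1-F_w(Q(u)).
\]
Thus $h(u)$ is the fraction of incorrect responses above the threshold that
keeps a fraction $u$ of the correct ones. The function $h$ is nondecreasing. For
$u\ge1$ we have $Q(u)=-\infty$ and $h(u)=1$.

\begin{theorem}[Scaling of the true accuracy]\label{thm:exact}
Suppose that $h>0$ and that, for some $\theta>0$ and every $s>0$,
$h(su)/h(u)\to s^\theta$ as $u\downarrow0$. If $\delta_n:=m_nh(1/k_n)\to0$, then
\[
1-S_n\sim1-A_n\sim\Gamma(1+\theta)\,\delta_n .
\]
\end{theorem}
The proof is in Appendix~\ref{app:exact}.

\paragraph{Example: Gaussian rewards.}
Put $\kappa=\sigma_c/\sigma_w$ and $d=(\mu_c-\mu_w)/\sigma_w$. Suppose that the
correct side is dominant, meaning that $\kappa>1$, or that $\kappa=1$ and $d>0$.
Then Theorem~\ref{thm:exact} applies with $\theta=\kappa^2$ and gives
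(Appendix~\ref{app:gauss})
\begin{equation}\label{eq:gauss}
1-S_n\sim1-A_n\sim
\frac{\Gamma(1+\kappa^2)\,q}{\kappa\,p^{\kappa^2}}\;
n^{1-\kappa^2}\,(4\pi\log n)^{(\kappa^2-1)/2}\,
e^{-\kappa d\sqrt{2\log n}-d^2/2}.
\end{equation}
For $A_n$, this is the formula in Appendix~A.7 of \citet{yano}.

\section{Related Work}

\paragraph{Analysis of BoN accuracy.}
The closest work is \citet{yano}, to whom the classification and the scaling
formulas that we reprove are due. Like us, they take the limit of a linear
combination of two independent variables, and obtain the Gamma constants as
moments of an exponential variable. The simplification lies in the normalization
\eqref{eq:key} and in the common reduction to \eqref{eq:quad}. The description
of BoN success as a comparison of two maxima appears in \citet{rakhsha}.
\citet{dorner} express BoN accuracy through the ROC curve, of which our $h$ is
the inverse. For continuously differentiable curves, they find the limit from
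the behavior at the origin. \citet{gui} obtain limits, including the Gaussian
phases, from the probability of correctness at extreme scores. These two
approaches state their criteria in terms of the ROC curve or the likelihood
ratio, rather than the normalizing constants of Theorem~\ref{thm:phases}.

\paragraph{Comparison of sample maxima.}
Determining which variable attains the maximum is the winner problem of
\citet{davydov}. \citet{zhang} treat centered Gaussian groups using Slutsky's
theorem, and use the exponential substitution to reach the Gumbel case of our
formula~\eqref{eq:laplace}. \citet{petit} prove the half-normal analogue of
\eqref{eq:gauss} for fixed group sizes and $\kappa>\sqrt2$, with an error term,
by a generalized Watson lemma. Our proof of Theorem~\ref{thm:exact} adapts the
standard argument for the Abelian half of Karamata's theorem, with a doubling
estimate in place of Potter's bounds \citep{bgt}. The exchangeability argument
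in Lemma~\ref{lem:count} is familiar from the theory of records \citep{resnick}.

\section{Conclusion}

The phases of BoN are the values of one limit on a compact rectangle, and its
scaling laws are the first-order term of one inequality. The proofs require no
approximation lemma and no stability hypothesis.

\paragraph{Limitations and Future Work.}
We keep the assumptions of independent responses, continuous rewards and a fixed
problem. Theorem~\ref{thm:phases} gives no speed for $A_n-\tilde A_n\to0$, and
Theorem~\ref{thm:exact} gives only the leading term. Error terms for the true
accuracy would need second-order information about the tails. We do not study
the early stopping rule of \citet{yano}.

\appendix
\section{Proofs}

We use three textbook facts \citep{billingsley,resnick}.
\begin{itemize}
\item[(F1)] If $X_n\Rightarrow X$ and $Y_n\Rightarrow Y$, where $X_n,Y_n$ are
independent and $X,Y$ are independent, then $c_nX_n+d_nY_n\Rightarrow cX+dY$ for
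all real sequences $c_n\to c$ and $d_n\to d$.
\item[(F2)] Nondecreasing functions that converge pointwise to a continuous
function converge uniformly on compact intervals. If they and their limit are
distribution functions, the convergence is uniform on $\mathbb R$.
\item[(F3)] If $W_n\Rightarrow W$ and $\sup_n\E|W_n|^{j+1}<\infty$ for an
integer $j\ge1$, then $\E[W_n^j]\to\E[W^j]$.
\end{itemize}
The last is needed only for Theorem~\ref{thm:exact}.

\subsection{Lemma~\ref{lem:count}}\label{app:count}
\begin{proof}
Let $0\le k\le n$. The maxima $M_c(k)$ and $M_c(k_n)$ differ only if the largest
of the first $\max(k,k_n)$ terms occupies one of the last $|k-k_n|$ positions.
Its position is uniform, so this has probability at most $|k-k_n|/k_n$.
Similarly, $M_w(n-k)\ne M_w(m_n)$ has probability at most $|k-k_n|/m_n$.
Therefore
\[
|A_n(k)-A_n|\le|k-k_n|\Bigl(\frac1{k_n}+\frac1{m_n}\Bigr).
\]
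Set $k=K$, take expectations, and use
$\E|K-k_n|\le1+\sqrt{\operatorname{Var}K}=1+\sqrt{npq}$.
\end{proof}

\subsection{Theorem~\ref{thm:phases}}\label{app:phases}
\begin{proof}
Suppose that $(\lambda_n,t_n)\to(\lambda,t)$, possibly along a subsequence. By
(F1),
\[
V_n:=\lambda_nX_n-(1-\lambda_n)Y_n\;\Rightarrow\;
V:=\lambda Z_c-(1-\lambda)Z_w .
\]
The variable $V$ has no atoms, since $Z_c$ and $Z_w$ are independent and
atomless and at least one weight is nonzero. So the distribution functions
converge uniformly by (F2), and \eqref{eq:key} gives
\[
A_n=\Pr(V_n>-t_n)\to\Pr(V>-t)=L,
\]
whether $t$ is finite or infinite. The choice $(X_n,Y_n)=(Z_c,Z_w)$ gives the
same limit for $\tilde A_n$, and Lemma~\ref{lem:count} gives it for $S_n$. Every
subsequence of $(\lambda_n,t_n)$ has a further subsequence that converges in the
compact rectangle, so $A_n-\tilde A_n\to0$ in general.

Statements (i)--(iii) are substitutions into \eqref{eq:limit}. For
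$\beta,\tau\in[-\infty,+\infty]$, the limits $\alpha_n\to\alpha<\infty$ and
$\beta_n\to\beta$ give
$(\lambda,t)=\bigl(\frac{\alpha}{1+\alpha},\frac{\beta}{1+\alpha}\bigr)$, while
$\alpha_n\to\infty$ and $\beta_n/\alpha_n\to\tau$ give $(\lambda,t)=(1,\tau)$.
\end{proof}

\subsection{Theorem~\ref{thm:rates}}\label{app:rates}
\begin{proof}
Represent $Z_c,Z_w$ as in \eqref{eq:exp}, using independent standard exponential
variables $E_c,E_w$. In the three rows, the event $\alpha_nZ_c-Z_w>-\beta_n$
reads
\[
\log E_w>\alpha_n\log E_c-\beta_n,\qquad
E_w^{-1/\rho_w}<\alpha_nE_c^{-1/\rho_c},\qquad
E_w^{-\xi_w}>\alpha_nE_c^{-\xi_c}.
\]
Each of these is $E_w>\delta_nE_c^{\theta_n}$. Conditioning on $E_c$ gives
\begin{equation}\label{eq:laplace}
1-\tilde A_n=\E\bigl[1-\exp(-\delta_nE_c^{\theta_n})\bigr].
\end{equation}
Now \eqref{eq:quad} and $\E[E_c^{s}]=\Gamma(1+s)$ give \eqref{eq:sandwich}.
Under the limit condition, $\delta_n\to0$ and $\theta_n\to\theta\in[0,\infty)$,
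so the last claim follows from the continuity of $\Gamma$.
\end{proof}

\subsection{Theorem~\ref{thm:exact}}\label{app:exact}
\begin{proofsketch}
Given the correct responses, let $\Lambda_n$ be the expected number of incorrect
responses that beat all of them. It behaves like $\delta_nE^\theta$, so
\eqref{eq:quad} applies as before.
\end{proofsketch}

\begin{proof}
Let $J$ be the number of correct responses, so that $J=k_n$ for $A_n$ and $J=K$
for $S_n$. Generate their rewards as $Q(U_1),\dots,Q(U_J)$ from independent
uniform variables on $(0,1)$, and put $U=\min(1,U_1,\dots,U_J)$. The best correct
reward is $Q(U)$, even if $J=0$. Given $(J,U)$, BoN therefore fails with
probability $1-(1-h(U))^{n-J}$. This lies between $1-e^{-\Lambda_n}$ and
$\Lambda_n$, where $\Lambda_n=(n-J)h(U)$. By \eqref{eq:quad} and $\delta_n\to0$,
it suffices to show that
\begin{equation}\label{eq:moments}
\E\bigl[(\Lambda_n/\delta_n)^j\bigr]\to\E[E^{j\theta}]=\Gamma(1+j\theta),
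\qquad j=1,2.
\end{equation}
Write
\[
\frac{\Lambda_n}{\delta_n}=\frac{n-J}{m_n}\,g_n(k_nU),\qquad
g_n(s)=\frac{h(s/k_n)}{h(1/k_n)}.
\]
The first factor is at most $1/q$ and tends to $1$ in probability. For
$0\le s<k_n$, the probability $\Pr(k_nU>s)$ equals $(1-s/k_n)^{k_n}$ if $J=k_n$
and $(1-ps/k_n)^n$ if $J=K$. It vanishes for $s\ge k_n$. In both cases it is at
most $e^{-s}$ and tends to $e^{-s}$, so $k_nU\Rightarrow E$. By (F2),
$g_n(s)\to s^\theta$ uniformly on compact subsets of $(0,\infty)$. Hence
$\Lambda_n/\delta_n\Rightarrow E^\theta$.

Finally, $C=\sup_{u>0}h(2u)/h(u)$ is finite, since the ratio tends to $2^\theta$
at $0$ and is at most $1/h(u_0)$ for $u\ge u_0>0$. Repeated doubling gives
$g_n(s)\le C(1+s)^{\log_2C}$. Together with $\Pr(k_nU>s)\le e^{-s}$, this bounds
every moment of $\Lambda_n/\delta_n$ uniformly in $n$. Now (F3) gives
\eqref{eq:moments}.
\end{proof}

\subsection{The Gaussian Scaling Law}\label{app:gauss}
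Let $\bar\Phi$ be the standard normal tail. If $u=\bar\Phi(z)$, then
$h(u)=\bar\Phi(\kappa z+d)$. Put $\ell=\log(1/u)$ and let $u\downarrow0$. Mills'
estimate $\bar\Phi(z)\sim e^{-z^2/2}/(\sqrt{2\pi}\,z)$ gives
$z^2=2\ell+O(\log z)$. Hence $z=\sqrt{2\ell}+o(1)$ and
$e^{-z^2/2}\sim u\sqrt{4\pi\ell}$. Applying the same estimate at $\kappa z+d$,
we get
\[
h(u)\sim
\frac{(e^{-z^2/2})^{\kappa^2}e^{-\kappa dz-d^2/2}}{\kappa\sqrt{2\pi}\,z}
\sim\frac{u^{\kappa^2}}{\kappa}\,(4\pi\ell)^{(\kappa^2-1)/2}\,
e^{-\kappa d\sqrt{2\ell}-d^2/2}.
\]
Shifting $\ell$ by a bounded amount multiplies the last two factors by $1+o(1)$.
Thus $h(su)/h(u)\to s^{\kappa^2}$, and, as $k_n\sim np$ and $m_n\sim nq$,
\[
\delta_n=m_nh(1/k_n)\sim\frac{q}{\kappa\,p^{\kappa^2}}\;n^{1-\kappa^2}\,
(4\pi\log n)^{(\kappa^2-1)/2}\,e^{-\kappa d\sqrt{2\log n}-d^2/2}.
\]
This tends to $0$ if $\kappa>1$, or if $\kappa=1$ and $d>0$.
Theorem~\ref{thm:exact} then gives \eqref{eq:gauss}.\qed

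\end{document}
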